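# The Worst-Case Price of Not Measuring a Time Varying Offset: A Separation Principle for Robust and Stochastic Adaptive MPC

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper quantifies how much robustness a constrained controller loses when a time varying offset must be estimated instead of measured. We consider a linear system with measured state. It is disturbed by box-bounded noise and by an offset whose value and rate of change lie in known symmetric polytopes. We split the measured disturbance online into a surrogate offset and a surrogate noise that obey the same bounds, enlarged by the factor $\min\{p+1,\lceil\log_2R\rceil+4\}$. Here $p$ is the dimension of the offset and $R$ is the ratio of its slowest to its fastest time scale. Any controller that is safe for the enlarged bounds when told the past offsets thereby becomes a safe adaptive controller.

In the worst case over plants and uncertainty sets, the factor $p+1$ is exactly optimal among all adaptive controllers, and $\log_2R$ is optimal up to an additive constant. Affine controllers can lose a factor $\sqrt R/2$.

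We also treat i.i.d. noise in $n$ channels, with violation probability $\alpha$ over $T$ steps and the same robust benchmark. If the prior set is no tighter than one measurement, the factor is $O(\log\log(nT/\alpha))$. This order is worst-case optimal for $n\le T/\alpha$ and $2^{-T}\le\alpha\le1/2$.

## 1 Introduction

Model Predictive Control (MPC) enforces constraints by planning against a description of the uncertainty. Adaptive MPC refines this description with data. In this paper we ask how close adaptation can come to the performance available when the uncertain quantity is measured.

For time varying uncertainty, the usual tool is a set membership estimator that accounts for a known rate of change [2]; see also [3], [4]. Bujarbaruah, Zhang, Tanaskovic and Borrelli [1] develop this approach for state-space systems with an additive offset, under robust and chance constraints. Their guarantees hold provided that the first MPC problem is feasible. They do not compare the tolerated uncertainty with what another controller could tolerate. The common alternative is to estimate the offset with a linear observer [5]. Exact minimax designs use the whole set of consistent hidden states as their information state [6], [7].

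A modular approach feeds a point estimate to a controller designed for a known model. Ho, Le, Doyle and Yue [8] select the estimate by convex body chasing. Yu, Gupta and Wierman [9] extend this to time varying systems, and their work is the closest to ours in method. They bound the total movement of the estimate over a window, with an additive term that grows with the prior set. A controller that relies on a rate bound to meet hard constraints needs a bound at every step. Ho [10] recently found the exact worst-case peak for a scalar system with a constant unknown pole, and Saligrama [11] showed that safety can force linear regret. To our knowledge, the loss in robustness margin caused by a hidden drifting offset has not been determined.

The difficulty is that the Feasible Parameter Set can collapse in one step. An estimate chosen inside it may have to jump, however slowly the true offset moves. A filter removes the jumps but introduces lag, and the acceptable lag depends on the direction.

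We study the model of [1], with symmetric bounds on the offset and its rate. We call a controller *informed* if it is told the offset after every step. The *price of adaptation* is the largest factor, over all plants and constraints, by which informed controllers can tolerate more uncertainty than adaptive ones. Our contributions are as follows.

- We prove a separation principle. The price equals the optimal constant in an estimation problem that does not involve the plant. Two explicit estimators bound it by $\min\{p+1,\lceil\log_2R\rceil+4\}$ and yield a recursively feasible adaptive MPC.

- We prove matching lower bounds for arbitrary nonlinear controllers with unlimited memory. The worst-case price is exactly $p+1$ in dimension $p$. Over all dimensions, it is $\log_2R+O(1)$. The extremal models have exponentially many noise channels.

- For i.i.d. noise, a joint chance constraint over $T$ steps, and a prior no tighter than one measurement, we obtain the factor $O(\log\log(nT/\alpha))$ against the robust informed benchmark. The algorithm does not need the noise distribution. A matching worst-case lower bound holds for $n\le T/\alpha$ and $2^{-T}\le\alpha\le1/2$.

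- We exhibit plants on which every affine controller loses a factor $\sqrt R/2$. This covers linear observers with linear feedback, and the feasibility condition of the robust algorithm in [1].

Several ideas come from other fields. Our estimation problem is related to pursuit with imprecise target location [12], [13]. The dyadic estimator and its lower bound were suggested by the logarithmic method for data structures [14] and by depth–weight trade-offs for spanning trees [15]. The lower bound in $p$ reveals one sign at a time, as in convex body chasing [16]. Square-root gaps for affine policies are known in two-stage optimization [17].

Section 2 defines the price of adaptation, and Section 3 constructs the robust estimators. Sections 4 and 5 give the robust and stochastic algorithms. Section 6 proves their feasibility and the main theorems, and Section 7 works out examples. The propositions are proved in the Appendix.

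## 2 Problem Formulation

We consider the system
$$
x_{t+1}=Ax_t+Bu_t+Gd_t,\qquad d_t=E\theta_t+w_t,\qquad x_0=x_S, \tag{1}
$$
with offset $\theta_t\in\mathbb R^p$, noise $w_t\in\mathbb R^n$ and $E\ne0$. The matrices are known and the state is measured. The matrix $G$ has full column rank, so $d_t$ is known at time $t+1$. We absorb the noise bounds into $G$, so that the noise set is $\mathbb W=[-1,1]^n$. We write $\|\cdot\|$ for the maximum norm.

**Assumption 1.** The offset domain $\Omega$ and the rate set $\mathcal P$ are known bounded polytopes in $\mathbb R^p$. Both are symmetric about the origin and have nonempty interior.

This assumption holds throughout. We call $(E,\mathcal P,\Omega)$ a *model*. A sequence $(\theta_t,w_t)$ is *admissible at level $c$* if
$$
\theta_t\in c\,\Omega,\quad w_t\in c\,\mathbb W\quad(t\ge0),\qquad \theta_t-\theta_{t-1}\in c\,\mathcal P\quad(t\ge1). \tag{2}
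$$
The true uncertainty is admissible at level 1. A finite admissible sequence extends to an infinite one by holding its last value.

Define
$$
\mathcal V=\{v\in\Omega:\|Ev\|\le1\},
$$
$$
\tau_+=\min\{\tau:\mathcal V\subseteq\tau\mathcal P\},\qquad
\tau_-=\max\{\tau:\tau E\mathcal P\subseteq\mathbb W\},\qquad
R=\max\Big\{1,\frac{\tau_+}{\max\{1,\tau_-\}}\Big\},
$$
where $\tau$ ranges over positive numbers. The set $\mathcal V$ is the resolution of one measurement. The offset can drift by any vector of $\mathcal V$ within time $\tau_+$, and it needs time $\tau_-$ to drift beyond the noise bound.

### 2.1 Constraints

A *plant* consists of $A,B,G,x_S$ and a compact polytope $\mathbb Z$ containing the origin. We study the robust constraint
$$
(x_t,u_t)\in\mathbb Z\quad\text{for all }t\ge0, \tag{3}
$$
and, for i.i.d. noise, the chance constraint
$$
(x_t,u_t)\in\mathbb Z\ \text{ for all }0\le t\le T,\ \text{ on an event of probability at least }1-\alpha. \tag{4}
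$$
Here $T\ge2$ and $0<\alpha<1$. Unlike the chance constraint in [1], (4) has a finite horizon and is joint in time.

### 2.2 Informed and Adaptive Problems

An *adaptive* controller chooses $u_t$ as a function of $d_0,\dots,d_{t-1}$, or equivalently of the measured states. An *informed* controller chooses $u_t$ as a function of $(\theta_s,w_s)_{s<t}$. Both are deterministic and otherwise unrestricted. A controller is *safe at level $c$* if (3) holds for every sequence admissible at level $c$.

**Definition 1 (Price of Adaptation).** The price $\kappa$ of a model is the infimum of all $c\ge1$ with the following property: every plant that has an informed controller safe at level $c$ also has an adaptive controller safe at level 1.

The stochastic price $\kappa_{T,\alpha}$ has the same premise and a weaker conclusion: for every distribution $\mu$ on $\mathbb W$, some adaptive controller satisfies (4) for every fixed level-1 offset sequence, when the noise is i.i.d. with law $\mu$.

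**Remark 1.** For a given plant, let $\rho_I$ and $\rho_A$ be the suprema of the levels at which safe informed and safe adaptive controllers exist. Scaling $G$ scales the levels, so
$$
\rho_I/\kappa\le\rho_A\le\rho_I .
$$
A design that comes within a factor $c$ of $\rho_I$ is therefore also within a factor $c$ of the best adaptive controller for that plant.

## 3 Uncertainty Adaptation

We look for an estimate that could itself have been the true offset, under somewhat larger bounds.

**Definition 2 (Causal Splitting).** A causal estimator computes $\hat\theta_t$ from $d_0,\dots,d_t$. Put $\hat w_t=d_t-E\hat\theta_t$. The estimator is a *$c$-splitting* if $(\hat\theta_t,\hat w_t)$ is admissible at level $c$ whenever $(\theta_t,w_t)$ is admissible at level 1.

Both estimators below use the sets
$$
\mathcal S_t=\{\theta\in\Omega:\|d_t-E\theta\|\le1\}.
$$
By convexity and symmetry,
$$
\theta_t\in\mathcal S_t,\qquad \mathcal S_t-\mathcal S_t\subseteq2\mathcal V. \tag{5}
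$$
For $t<0$ we set $\theta_t=\theta_0$ and $w_t=w_0$, so that $d_t=d_0$ and $\mathcal S_t=\mathcal S_0$.

### 3.1 Interval Estimator

Fix a basis of $\mathbb R^p$. In this basis, let $\mathcal B_V=\prod_i[-v_i,v_i]$ and $\mathcal B_P=\prod_i[-\delta_i,\delta_i]$ be the smallest boxes containing $\mathcal V$ and $\mathcal P$. Let $\mathcal S_{t,i}$ be the projection of $\mathcal S_t$ on coordinate $i$. Starting from $[l_{0,i},r_{0,i}]=\mathcal S_{0,i}$ and $\hat\theta_{-1}=0$, set
$$
\begin{aligned}
[l_{t,i},r_{t,i}]&=[l_{t-1,i}-\delta_i,\ r_{t-1,i}+\delta_i]\cap\mathcal S_{t,i} &&(t\ge1),\\
\hat\theta_{t,i}&=\text{the point of }[r_{t,i}-v_i,\ l_{t,i}+v_i]\text{ nearest to }\hat\theta_{t-1,i} &&(t\ge0).
\end{aligned}\tag{6}
$$

**Proposition 1.** *The estimator (6) satisfies $\hat\theta_t-\theta_t\in\mathcal B_V$ for $t\ge0$, and $\hat\theta_t-\hat\theta_{t-1}\in\mathcal B_P$ for $t\ge1$. In a suitable basis it is a $(p+1)$-splitting.*

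*Proof.* See Appendix.

### 3.2 Dyadic Estimator

Let $h=\lceil\tau_-\rceil$, $J=\lceil\log_2R\rceil$ and $L_j=2^jh$. At each time $t\ge1$, find any points satisfying
$$
y_t\in\mathcal S_t,\qquad \psi^j_t\in\mathcal S_{t-L_j},\qquad y_t-\psi^j_t\in L_j\mathcal P\qquad(j=0,\dots,J). \tag{7}
$$
This is a linear feasibility problem in $(J+2)p$ variables, and the true offsets solve it. Then compute
$$
\begin{aligned}
z^J_t&=y_t,\\
z^j_t&=\tfrac12\big(z^{j+1}_t+z^{j+1}_{t-L_j}+y_t-\psi^j_t\big)\qquad(j=J-1,\dots,0),\\
\hat\theta_t&=\frac1h\sum_{i=0}^{h-1}z^0_{t-i}.
\end{aligned}\tag{8}
$$
For $t\le0$, all of $y_t,\psi^j_t,z^j_t$ equal one fixed point of $\mathcal S_0$.

Each stage averages its input with a delayed copy. It compensates for the delay with the drift $y_t-\psi^j_t$, which is consistent with both the data and the rate bound. Each stage halves the time scale on which the rate bound holds, and raises the level by one.

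**Proposition 2.** *The estimator (7)–(8) is a $(\lceil\log_2R\rceil+4)$-splitting.*

*Proof.* See Appendix.

## 4 Adaptive Robust MPC

A $c$-splitting can be combined with any informed controller that is safe at level $c$. We describe one tractable choice, based on affine disturbance feedback [18]. We do not claim that this choice attains $\rho_I$.

### 4.1 Informed MPC Problem

Fix a horizon $H\ge1$. Given the last reported offset $\theta_{t-1}$, let $\mathcal D_t$ be the polytope of continuations $(\theta_k,w_k)_{k=t}^{t+H-1}$ that satisfy (2). At $t=0$ there is no previous offset. We use the policies
$$
u_{k|t}=\bar u_{k|t}+\sum_{j=t}^{k-1}\big(M_{k,j}\theta_j+M'_{k,j}w_j\big).
$$
Let $\mathcal X_f$ be a polytope and $K,K'$ be gains such that, for all $(x,\theta)\in\mathcal X_f$ and $u=Kx+K'\theta$,
$$
(x,u)\in\mathbb Z,\qquad \big(Ax+Bu+G(E\theta^++w),\ \theta^+\big)\in\mathcal X_f \tag{9}
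$$
for every $\theta^+\in(\theta+c\mathcal P)\cap c\Omega$ and $w\in c\mathbb W$.

Predicting with (1) from $x_{t|t}=x_t$, the controller minimizes a nonnegative convex quadratic cost in the policy parameters, subject to
$$
(x_{k|t},u_{k|t})\in\mathbb Z\ \ (t\le k<t+H),\qquad (x_{t+H|t},\theta_{t+H-1})\in\mathcal X_f \tag{10}
$$
for every continuation in $\mathcal D_t$. Linear programming duality turns this into a finite quadratic program, as in [18]. The controller applies $u_t=\bar u_{t|t}$.

### 4.2 Adaptive Controller

**Algorithm 1 (Adaptive Robust MPC).**

1. Choose a $c$-splitting and an informed controller designed for level $c$, such as (10). Set $t=0$.
2. Report $(\hat\theta_s,\hat w_s)_{s<t}$ to the informed controller and apply its input $u_t$.
3. Measure $x_{t+1}$, recover $d_t$, and compute $\hat\theta_t$ and $\hat w_t$.
4. Increase $t$ by one and go to step 2.

## 5 Adaptive Stochastic MPC

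Independent noise averages out over long windows. This lets consecutive time scales be much farther apart than a factor of two.

**Assumption 2.** The prior is no tighter than one measurement: $\{v:\|Ev\|\le1\}\subseteq\Omega$.

### 5.1 Estimator

Let $\Lambda=2\ln(2nT^2/\alpha)$. In this section the scales are
$$
L_0=1,\qquad L_{j+1}=m_jL_j,\qquad m_j=\max\big\{2,\big\lceil\sqrt{L_j/\Lambda}\,\big\rceil\big\},
$$
and $J$ is the first index with $L_J\ge T$. Let $q$ be the unit delay and $\Delta=1-q$. Define the filters
$$
F_j=\Big(\frac1{L_j}\sum_{i=0}^{L_j-1}q^i\Big)^2,\qquad
C_j=\Big(\frac1{m_j}\sum_{i=0}^{m_j-1}q^{iL_j}\Big)^2,
$$
$$
\Gamma_j=\frac{1-C_j}{1-q}\quad(j<J),\qquad \Gamma_J=\sum_{i=0}^{T-1}q^i.
$$
All are polynomials in $q$. Choose $y_0\in\mathcal S_0$, set $\nu^j_t=0$ for $t\le0$, and compute
$$
\nu^j_t\in\arg\min_{\nu\in\mathcal P}\big\|(\Delta F_jd)_t-E\nu\big\|\quad(t\ge1),\qquad
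\hat\theta_t=y_0+\sum_{j=0}^J(\Gamma_j\nu^j)_t. \tag{11}
$$
Thus a velocity estimate is projected on $\mathcal P$ at each scale, and the scales are then recombined.

**Proposition 3.** *Let Assumption 2 hold, and let the noise be i.i.d. with any law on $\mathbb W$. There is an event of probability at least $1-\alpha$ on which, for every level-1 offset sequence, $(\hat\theta_t,\hat w_t)_{t=0}^{T-1}$ from (11) is admissible at level*
$$
c_{T,\alpha}=36\log_2\Lambda+51 .
$$

*Proof.* See Appendix.

The constants in $c_{T,\alpha}$ have not been optimized.

### 5.2 Adaptive Controller

**Algorithm 2 (Adaptive Stochastic MPC).**

1. Choose an informed controller designed for level $c_{T,\alpha}$.
2. Run steps 2–4 of Algorithm 1 from $t=0$ with the estimator (11), until $u_T$ has been applied.
3. If the estimates violate (2) at level $c_{T,\alpha}$, switch to any fallback input.

The fallback can be chosen to respect a hard actuator bound.

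## 6 Feasibility and Optimality Guarantees

We first show that the algorithms inherit the guarantees of the informed controller. We then show that their factors are optimal in the worst case.

### 6.1 Feasibility

**Theorem 1.**

*(i) If (10) is feasible at $t=0$, with a terminal set satisfying (9), then the informed MPC is recursively feasible and safe at level $c$.*

*(ii) Every state and input trajectory of Algorithm 1 under level-1 uncertainty is also a trajectory of the informed controller under level-$c$ uncertainty. Hence constraint satisfaction, recursive feasibility and worst-case bounds on $(x,u)$ carry over.*

*(iii) Under the hypotheses of Proposition 3, Algorithm 2 satisfies (4) if its informed controller is safe at level $c_{T,\alpha}$.*

*Proof.* (i) Take a feasible policy at time $t$. Substitute the realized $(\theta_t,w_t)$, drop the first input, and append $Kx_{t+H}+K'\theta_{t+H-1}$. The resulting policy is causal and affine. Every sequence in $\mathcal D_{t+1}$, prefixed with the realized pair and shortened by one step, lies in $\mathcal D_t$. So the old constraints remain valid, and (9) gives the new stage and terminal constraints.

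(ii) The sequence $(\hat\theta_t,\hat w_t)$ is admissible at level $c$, and $E\hat\theta_t+\hat w_t=d_t$. Run the informed closed loop with this sequence as its true uncertainty. The controller receives the same information as in Algorithm 1, and the plant receives the same disturbance. The two trajectories coincide.

(iii) States and inputs up to time $T$ depend only on the estimates up to time $T-1$. Apply the argument of (ii) on the event of Proposition 3. ∎

**Remark 2.** Parts (ii) and (iii) do not use linearity of the plant or convexity of $\mathbb Z$. They hold for any plant driven by $d_t$ from which $d_t$ can be recovered at time $t+1$.

### 6.2 The Robust Price

The next result turns lower bounds for estimators into lower bounds for all controllers.

**Proposition 4.** *For every model and $c>0$ there is a plant $\Sigma_c$ with the following properties.*

*(i) It has an informed controller that is safe at level $c$.*

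*(ii) For any adaptive controller, the first $p$ components of $u_{t+1}$ define a causal estimator $\hat\theta_t$. Whenever the constraints hold up to time $T$, the sequence $(\hat\theta_t,\hat w_t)_{t=0}^{T-1}$ is admissible at level $c$.*

**Proposition 5.** *For every $p\ge1$ and $\varepsilon>0$ there is a model with offset dimension $p$ and $n=2^p$ in which every $c$-splitting has $c\ge p+1-\varepsilon$.*

**Proposition 6.** *Let $J\ge3$ be an integer and $N=2^J$. There is a model satisfying Assumption 2, with*
$$
R\le N,\qquad p\le JN^2,\qquad n\le(4JN)^N,
$$
*and a family of $J^{N-1}$ level-1 scenarios $(\theta_t,w_t)_{t=0}^N$ with $\theta_0=0$, for which the following holds. If a causal estimator satisfies*
$$
\hat w_t\in c_w\mathbb W,\qquad \hat\theta_t-\hat\theta_{t-1}\in c_\theta\mathcal P\qquad(1\le t\le N)
$$
*in every scenario, where $c_w,c_\theta\ge0$, then $c_w+c_\theta>2(J-3)$.*

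*Proofs.* See Appendix.

**Theorem 2.** *For every model satisfying Assumption 1,*
$$
\kappa=\inf\{c\ge1:\text{a }c\text{-splitting exists}\}\ \le\ \min\{p+1,\ \lceil\log_2R\rceil+4\}.
$$
*Moreover, for every $p\ge1$ and $r\ge1$,*
$$
\sup_{\text{models of dimension }p}\kappa=p+1,
\qquad
\lfloor\log_2r\rfloor-3\ \le\sup_{\text{models with }R\le r}\kappa\ \le\ \lceil\log_2r\rceil+4 .
$$

*Proof.* If a $c$-splitting exists, Theorem 1(ii) shows that $c$ has the property in Definition 1. Conversely, if $c$ has that property, then $\Sigma_c$ has an adaptive controller that is safe at level 1. By Proposition 4, this controller defines a $c$-splitting. This proves the identity.

Propositions 1 and 2 give the upper bounds, and Proposition 5 gives the lower bound in $p$. For the lower bound in $r$, let $J=\lfloor\log_2r\rfloor$. If $J\le4$, use $\kappa\ge1$ for any model with $R=1$. Otherwise apply Proposition 6 with $c_w=c_\theta=c$. ∎

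### 6.3 The Stochastic Price

**Theorem 3.** *Every model satisfying Assumptions 1 and 2 has*
$$
\kappa_{T,\alpha}\le\min\Big\{\kappa,\ 36\log_2\big(2\ln(2nT^2/\alpha)\big)+51\Big\}.
$$
*If $2^{-T}\le\alpha\le1/2$, some such model with $n\le T/\alpha$ has*
$$
\kappa_{T,\alpha}\ge\big\lfloor\tfrac13\log_2\log_2(T/\alpha)\big\rfloor-3 .
$$
*In this range, the supremum of $\kappa_{T,\alpha}$ over these models with $n\le T/\alpha$ is therefore $\Theta(\log\log(T/\alpha))$.*

*Proof.* Robust safety implies (4). Together with Theorem 1(iii), this gives the upper bound.

For the lower bound, let $J=\lfloor\frac13\log_2\log_2(T/\alpha)\rfloor$ and $N=2^J$. We may assume $J\ge5$, since $\kappa_{T,\alpha}\ge1$. Then $N^3\le\log_2(T/\alpha)\le2T$, so $2N\le T$. Take the model of Proposition 6. It has $n\le(4JN)^N\le2^{N^3}\le T/\alpha$.

Let $\mu$ be uniform on the noise values that occur in its scenarios. There are at most $(N+1)J^{N-1}\le N^N$ such values. Consider the plant $\Sigma_c$ with $1\le c\le J-3$, and any adaptive controller.

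Place $\lfloor T/(2N)\rfloor\ge T/(4N)$ consecutive blocks of length $2N$ in $\{0,\dots,T-1\}$, starting at time 0. In each block, draw a scenario uniformly, independently of the noise and the other blocks. Let the offset follow it for $N$ steps and then retrace its path to zero. After the last block, hold the offset at zero. Every resulting offset sequence is admissible.

Condition on everything before a block. The controller then defines a causal estimator within the block. By Proposition 6, this estimator violates the level-$c$ bounds in some scenario. The offset and noise both follow that scenario with conditional probability at least
$$
\epsilon=N^{-(N-1)}N^{-N(N+1)}.
$$
In that case, Proposition 4 shows that a constraint is violated by time $T$. The total violation probability is thus at least $1-\exp(-\epsilon T/(4N))$.

Finally, $8N/\epsilon=8N^{N^2+2N}<2^{N^3}\le T/\alpha$. So the violation probability exceeds $1-e^{-2\alpha}\ge\alpha$. It is an average over offset sequences, and hence (4) fails for at least one fixed sequence. ∎

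## 7 Examples

We apply the results to three models. All conclusions in this section are analytical.

**Decoupled uncertainty.** In the example of [1], there are two offset coordinates. Each has range $\pm0.5$ and rate $\pm0.05$, and is observed through noise of size $\pm0.1$. Here $\mathcal V$ and $\mathcal P$ are aligned boxes. By Proposition 1, the estimate stays within $0.1$ of the offset and obeys the original rate bound. The surrogate noise is at most $0.2$. Thus $\kappa\le2$, and the same holds for aligned boxes in every dimension.

**A terminal set that ignores the rate bound.** Let $n=p=1$, $E=1$, $\mathcal P=[-1,1]$ and $\Omega=[-M,M]$. By Proposition 1 and Theorem 1, the plant $\Sigma_2$ has a safe adaptive controller for every $M$. The robust terminal set of [1] must be invariant under arbitrary jumps of the offset in $\Omega$. A jump of $d_t$ from $-M$ to $M$ must then be covered by two residuals and one change of the estimate, each of size at most 2. No nonempty terminal set of that kind exists for $M>3$.

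**Affine controllers.** Call a controller *affine* if each $u_t$ is an affine function of $d_0,\dots,d_{t-1}$, with arbitrary time varying coefficients. If the robust MPC problem of [1] is feasible at time 0, then its planned policy followed by its terminal feedback is a safe affine controller.

**Proposition 7.** *Let $L\ge1$ be an integer, $n=p=L^2$, $E=I$, $\Omega=[-L,L]^p$ and $\mathcal P=\{v:\|v\|_1\le1\}$. Then $R=p$. If an affine controller is safe at level $\rho>0$ for $\Sigma_1$, then $\rho\le2/\sqrt R$.*

*Proof.* See Appendix.

On this plant, an informed controller is safe at level 1. The rescaled dyadic estimator gives an adaptive controller that is safe at level $1/(\lceil\log_2R\rceil+4)$. The advantage of nonlinear adaptation over all affine controllers is therefore unbounded, although the uncertainty is purely additive.

## 8 Conclusions

For additive offsets with symmetric bounds, estimation and constrained control can be designed separately, with a loss that is optimal in the worst case. The robust loss is exactly $p+1$ in terms of dimension, and $\log_2R+O(1)$ in terms of time scales. Under the conditions of Theorem 3, independent noise and a chance constraint give a worst-case loss of order $\log\log(T/\alpha)$.

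A particular plant may lose much less. We have not determined the sharp joint dependence on $p$, $n$ and $R$, and we have not treated uncertainty in $A$ and $B$.

## Appendix

### Proof of Proposition 1

Fix a coordinate and drop its index. By induction, $\theta_t\in[l_t,r_t]$. By (5), $r_t-l_t\le2v$. Hence $[r_t-v,l_t+v]$ is nonempty, and each of its points is within $v$ of $\theta_t$.

For $t\ge1$ we have $r_t\le r_{t-1}+\delta$ and $l_t\ge l_{t-1}-\delta$. Therefore
$$
\hat\theta_{t-1}\in[r_{t-1}-v,\ l_{t-1}+v]\subseteq[r_t-v-\delta,\ l_t+v+\delta],
$$
and the projection in (6) moves the estimate by at most $\delta$.

John's theorem [19] states that every origin-symmetric convex body $\mathcal K\subset\mathbb R^p$ admits a centered ellipsoid $\mathcal E$ with $\mathcal E\subseteq\mathcal K\subseteq\sqrt p\,\mathcal E$. Choose such ellipsoids for $\mathcal V$ and $\mathcal P$, and a basis that diagonalizes both quadratic forms. The bounding box of an axis-aligned ellipsoid $\mathcal E$ lies in $\sqrt p\,\mathcal E$. Hence $\mathcal B_V\subseteq p\mathcal V$ and $\mathcal B_P\subseteq p\mathcal P$. It follows that
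$$
\hat\theta_t\in(p+1)\Omega,\qquad \hat\theta_t-\hat\theta_{t-1}\in p\mathcal P,\qquad
\|\hat w_t\|\le\|w_t\|+\|E(\theta_t-\hat\theta_t)\|\le p+1. \qquad ∎
$$

### Proof of Proposition 2

With our initialization, (7) and (8) hold at all integer times. We prove by downward induction on $j$ that, for all $t$,
$$
z^j_t-y_t\in(J-j)\mathcal V,\qquad z^j_t-z^j_{t-L_j}\in(J-j+3)L_j\mathcal P. \tag{12}
$$
For $j=J$, the first inclusion is trivial. Since $L_J\ge\tau_+$, (5) and (7) give
$$
y_t-y_{t-L_J}=(y_t-\psi^J_t)+(\psi^J_t-y_{t-L_J})\in L_J\mathcal P+2\mathcal V\subseteq3L_J\mathcal P .
$$

Assume (12) for $j+1$, and write $L=L_j$. Then
$$
z^j_t-y_t=\tfrac12(z^{j+1}_t-y_t)+\tfrac12(z^{j+1}_{t-L}-y_{t-L})+\tfrac12(y_{t-L}-\psi^j_t).
$$
The first two terms sum to a point of $(J-j-1)\mathcal V$. The last lies in $\mathcal V$, because $y_{t-L}$ and $\psi^j_t$ both belong to $\mathcal S_{t-L}$. Also,
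$$
z^j_t-z^j_{t-L}=\tfrac12(z^{j+1}_t-z^{j+1}_{t-2L})+\tfrac12(y_t-\psi^j_t)-\tfrac12(y_{t-L}-\psi^j_{t-L}).
$$
The first term lies in $(J-j+2)L\mathcal P$, and the other two sum to a point of $L\mathcal P$. This proves (12).

Taking $j=0$ gives $\hat\theta_t\in\Omega+J\mathcal V\subseteq(J+1)\Omega$ and
$$
\hat\theta_t-\hat\theta_{t-1}=(z^0_t-z^0_{t-h})/h\in(J+3)\mathcal P.
$$
For $0\le i\le h-1$ we have $i<\tau_-$, so $\|d_t-d_{t-i}\|\le3$. Consequently,
$$
\|d_t-Ez^0_{t-i}\|\le3+\|d_{t-i}-Ey_{t-i}\|+\|E(y_{t-i}-z^0_{t-i})\|\le J+4 .
$$
Averaging over $i$ gives $\|\hat w_t\|\le J+4$. ∎

### Proof of Proposition 3

*Number of scales.* After $\lceil\log_2\Lambda\rceil+1$ steps, $L_j\ge2\Lambda$. Each further step multiplies $\log_2(L_j/\Lambda)$ by at least $3/2$. Since $\Lambda\ge\log_2T$, another $\lceil\log_{3/2}\Lambda\rceil$ steps give $L_j\ge T$. Hence $J\le3\log_2\Lambda+3$.

*Filter identities.* The filters $F_j$ and $C_j$ have nonnegative coefficients summing to one, and $F_{j+1}=C_jF_j$. For $j<J$, the coefficients $g_j(i)$ of $\Gamma_j$ are the tail sums of those of $C_j$. They lie in $[0,1]$, and their sum is the mean delay $(m_j-1)L_j$ of $C_j$. The coefficients $g_J(i)$ of $\Gamma_J$ lie in $[0,1]$ and sum to $T\le L_J$. By the choice of $m_j$,
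$$
\frac{\min\{1,\sqrt{\Lambda/L_j}\}}{L_j}\sum_ig_j(i)\le1\qquad(0\le j\le J). \tag{13}
$$

Put $\bar\nu^j=\Delta F_j\theta$. Each $\bar\nu^j_t$ is an average of offset increments, so it lies in $\mathcal P$. It vanishes for $t\le0$. For $j<J$ we have $\Gamma_j\Delta F_j=F_j-F_{j+1}$. For $0\le t<T$ we also have $(\Gamma_J\bar\nu^J)_t=(F_J\theta)_t-\theta_0$. Since $F_0=1$,
$$
\theta_t=\theta_0+\sum_{j=0}^J(\Gamma_j\bar\nu^j)_t\qquad(0\le t<T). \tag{14}
$$
As $\bar\nu^j_t$ is feasible in (11), the triangle inequality gives
$$
\|E(\nu^j_t-\bar\nu^j_t)\|\le2\|(\Delta F_jw)_t\|. \tag{15}
$$

*Rate bound.* For $1\le t<T$, regardless of the noise,
$$
\hat\theta_t-\hat\theta_{t-1}=\sum_{j<J}\big((1-C_j)\nu^j\big)_t+\nu^J_t\in(2J+1)\mathcal P .
$$

*Error bound.* Let $w^\circ$ be the noise mean. Set $\tilde w_t=w_t-w^\circ$ for $t\ge0$, and $\tilde w_t=0$ for $t<0$. Hoeffding's inequality [20] states that a sum of $\ell$ independent variables in $[-1,1]$ deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2\ell)}$. A union bound over $n$ coordinates and at most $T^2$ intervals shows that, with probability at least $1-\alpha$,
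$$
\Big\|\sum_{t\in I}\tilde w_t\Big\|\le\sqrt{\Lambda|I|}\quad\text{for every interval }I\subseteq\{0,\dots,T-1\}.
$$
We work on this event, which does not depend on the offset. These sums are also bounded by $2|I|$.

The quantity $(\Delta F_j\tilde w)_t$ is $L_j^{-2}$ times the difference of two such sums, each of length at most $L_j$. Moreover,
$$
w_t=w^\circ+\tilde w_t+(w_0-w^\circ)\mathbf 1_{t<0}.
$$
Let $f_j(t)$ be the coefficient of $q^t$ in $F_j$, with $f_j(t)=0$ for $t<0$. For $t<T$ we obtain
$$
\|(\Delta F_jw)_t\|\le\frac4{L_j}\min\{1,\sqrt{\Lambda/L_j}\}+2f_j(t).
$$
Combine this with (13), (15), $g_j\le1$ and $\sum_tf_j(t)=1$. The result is
$$
\big\|E\big(\Gamma_j(\nu^j-\bar\nu^j)\big)_t\big\|\le2(4+2)=12 .
$$
Since $\|E(y_0-\theta_0)\|\le2$, (14) gives $\|E(\hat\theta_t-\theta_t)\|\le12J+14$. Hence $\|\hat w_t\|\le12J+15$, and Assumption 2 gives $\hat\theta_t\in(12J+15)\Omega$. Finally, $12J+15\le c_{T,\alpha}$. ∎

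### Proof of Proposition 4

The plant $\Sigma_c$ has state $(\xi,\eta,\zeta,\zeta')\in\mathbb R^n\times\mathbb R^p\times\mathbb R\times\mathbb R$ and input $(v,s)\in\mathbb R^p\times\mathbb R^p$. Its dynamics are
$$
\xi_{t+1}=d_t,\qquad \eta_{t+1}=v_t,\qquad \zeta_{t+1}=\zeta'_t,\qquad \zeta'_{t+1}=0,
$$
with $x_S=(0,0,1,1)$. Its constraints are
$$
v,\eta\in c\Omega,\qquad \xi-Ev\in c\mathbb W,\qquad v-\eta-s\in c\mathcal P,\qquad s\in\zeta c\Omega,\qquad \zeta,\zeta'\in[0,1].
$$
They define a compact polytope containing the origin. The slack $s_t$ is available at $t=0,1$ and must vanish afterwards.

An informed controller takes $v_0=0$, $v_t=\theta_{t-1}$ for $t\ge1$, $s_1=\theta_0$, and $s_t=0$ otherwise. By (2), it is safe at level $c$.

For an adaptive controller, $\hat\theta_t=v_{t+1}$ depends only on $d_0,\dots,d_t$. The constraints at time $t+1$ give $\hat\theta_t\in c\Omega$ and $\hat w_t\in c\mathbb W$. For $t\ge1$ they also give $\hat\theta_t-\hat\theta_{t-1}\in c\mathcal P$. ∎

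### Proof of Proposition 5

Let the rows of $E$ be all sign vectors, so that $\|Ev\|=\|v\|_1$. For an integer $M\ge2$, put
$$
N_i=M^{p-i+1},\qquad \Omega=[-1,1]^p,\qquad \mathcal P=\prod_{i=1}^p[-1/N_i,1/N_i].
$$
Let $t_0=0$ and $t_i=t_{i-1}+N_i$. Given $s\in\{\pm1\}^p$, let coordinate $i$ of the offset move linearly from $0$ to $s_i$ during $[t_{i-1},t_i]$, and stay constant otherwise. With $\mathbf e_i$ the unit vectors, let $d_t=Ey_t$, where
$$
y_t=\sum_{i:\,t_i\le t}s_i\mathbf e_i\quad(t<t_p),\qquad y_{t_p}=s+s_p\mathbf e_p .
$$
Then $\|y_t-\theta_t\|_1\le1$, so the scenario is admissible.

Consider a $c$-splitting. The data before time $t_i$ do not depend on $s_i,\dots,s_p$. We can therefore choose the signs successively so that $s_i\hat\theta_{t_i-1,i}\le0$. The rate bound then gives
$$
s_i\hat\theta_{t_p,i}\le\frac{c\,(t_p-t_i+1)}{N_i}\le\frac c{M-1}.
$$
Hence
$$
c\ge\|y_{t_p}-\hat\theta_{t_p}\|_1\ge p+1-\frac{pc}{M-1}.
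$$
So $c\ge(p+1)/(1+p/(M-1))$, which is at least $p+1-\varepsilon$ for large $M$. ∎

### Proof of Proposition 6

In the model below, the offset fills one row of a table per step, while the data reveal one column per step. For each revealed column and each dyadic scale, an estimator must either revise an old row or leave a residual. We show that these costs add up.

*The model.* Let $\mathcal X$ be the space of pairs $\xi=(m,\chi)$ with real entries
$$
m(e)\quad(1\le e<N),\qquad \chi(e,v,k)\quad(1\le e<v\le N,\ 1\le k\le J).
$$
We call $e$ the row and $v$ the column, and set $\chi(v,v,k)=0$. Define
$$
a_e(\xi)=\max_{v>e,\,k}|\chi(e,v,k)-\chi(e+1,v,k)|,\qquad
b_e(\xi)=\max\Big\{|m(e)|,\ \max_{v>e,\,k}|\chi(e,v,k)|\Big\},
$$
$$
|\xi|_W=\sum_e\big(a_e(\xi)+|m(e)|\big),\qquad |\xi|_P=\sum_eb_e(\xi).
$$
Telescoping along a column gives
$$
|\chi(e,v,k)|\le\sum_{e'=e}^{v-1}a_{e'}(\xi). \tag{16}
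$$
Thus both expressions are norms, and $|\xi|_P\le N|\xi|_W$.

The offset space is the subspace
$$
\mathcal T=\Big\{\xi:\ \sum_{k=1}^J\chi(e,v,k)=(2-J)\,m(e)\ \text{ for all }e<v\Big\},
$$
whose dimension is $p\le JN^2$. Put $\mathcal P=\{\xi\in\mathcal T:|\xi|_P\le1\}$ and $\Omega=N\mathcal P$.

The norm $|\cdot|_W$ is the maximum of $n\le(4JN)^N$ linear functionals, obtained by choosing a pair $(v,k)$ and two signs for every row. Stack them into a map $\bar E:\mathcal X\to\mathbb R^n$, so that $\|\bar E\xi\|=|\xi|_W$. Let $E$ be its restriction to $\mathcal T$. The inequality $|\xi|_P\le N|\xi|_W$ gives Assumption 2 and $\tau_+\le N$. Hence $R\le N$.

*The scenarios.* For $\omega=(\omega_2,\dots,\omega_N)\in\{1,\dots,J\}^{N-1}$, put $\sigma_v(k)=1$ if $k=\omega_v$, and $\sigma_v(k)=-1$ otherwise. For $0\le t\le N$, define two elements of $\mathcal X$:
$$
\begin{aligned}
\theta_t:&\quad m(e)=\mathbf 1_{e\le t},\qquad \chi(e,v,k)=\sigma_v(k)\,\mathbf 1_{e\le t},\\
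y_t:&\quad m(e)=\mathbf 1_{e\le t},\qquad \chi(e,v,k)=\sigma_v(k)\,\mathbf 1_{v\le t}.
\end{aligned}
$$
Since $\sum_k\sigma_v(k)=2-J$, we have $\theta_t\in\mathcal T$. Also $\theta_0=0$ and $|\theta_t-\theta_{t-1}|_P\le1$, so $\theta_t\in\Omega$.

The difference $\theta_t-y_t$ has $m=0$ and $\chi(e,v,k)=\sigma_v(k)\mathbf 1_{e\le t<v}$. Only row $e=t$ can contribute to its $W$-norm, so $|\theta_t-y_t|_W\le1$. Thus $w_t=\bar E(y_t-\theta_t)$ is admissible and $d_t=\bar Ey_t$. The data up to time $t$ depend only on $\omega_2,\dots,\omega_t$.

*One column at one scale.* Draw $\omega$ uniformly. Write $\hat\theta_t=(\hat m_t,\hat\chi_t)\in\mathcal T$, and put
$$
a_{t,e}=a_e(y_t-\hat\theta_t),\qquad \gamma_{t,e}=|\mathbf 1_{e\le t}-\hat m_t(e)|,\qquad b_{t,e}=b_e(\hat\theta_t-\hat\theta_{t-1}).
$$
By hypothesis,
$$
\sum_e(a_{t,e}+\gamma_{t,e}+b_{t,e})\le c_w+c_\theta\qquad(1\le t\le N). \tag{17}
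$$

Fix a scale $i\in\{1,2,4,\dots,N/2\}$ and a column $v$ with $i+1\le v\le N-i+1$. Let
$$
e=v-i,\qquad t'=v+i-1,\qquad X_t=\hat\chi_t(e,v,\omega_v).
$$
The estimate $\hat\theta_{v-1}$ is independent of $\omega_v$ and lies in $\mathcal T$. Since $e\le v-1$,
$$
\mathbb E X_{v-1}=-\Big(1-\frac2J\Big)\mathbb E\,\hat m_{v-1}(e)\le-\Big(1-\frac2J\Big)+\mathbb E\,\gamma_{v-1,e}.
$$
By the definition of $b_{t,e}$,
$$
X_{t'}-X_{v-1}\le\sum_{t=v}^{t'}b_{t,e}.
$$
Since $t'\ge v$, the $(e,v,\omega_v)$ entry of $y_{t'}$ is 1. So (16) gives
$$
1-X_{t'}\le\sum_{e'=e}^{v-1}a_{t',e'}.
$$
Taking expectations and adding these three inequalities yields
$$
2-\frac2J\le\mathbb E\Big[\gamma_{v-1,\,v-i}+\sum_{t=v}^{v+i-1}b_{t,\,v-i}+\sum_{e'=v-i}^{v-1}a_{v+i-1,\,e'}\Big]. \tag{18}
$$

*Summation.* No term on the right of (18) is used by two different pairs $(i,v)$:

- A term $\gamma_{t,e}$ determines $v=t+1$ and $i=v-e$.
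- A term $b_{t,e}$ occurs only if $i\le t-e\le2i-1$. This determines the power of two $i$, and then $v=e+i$.
- A term $a_{t,e}$ also occurs only if $i\le t-e\le2i-1$, and then $v=t-i+1$.

All times involved lie in $\{1,\dots,N\}$. The number of pairs is
$$
\sum_{j=0}^{J-1}(N-2^{j+1}+1)\ge(J-2)N.
$$
Summing (18) over the pairs and using (17), we obtain
$$
c_w+c_\theta\ge2\Big(1-\frac1J\Big)(J-2)>2(J-3). \qquad ∎
$$

### Proof of Proposition 7

Here $\mathcal V=[-1,1]^p$, $\tau_-=1$ and $\tau_+=p$, so $R=p$. By Proposition 4 and rescaling, an affine controller safe at level $\rho$ gives an affine $c$-splitting with $c=1/\rho$.

If $d\mapsto\hat\theta(d)$ is a $c$-splitting, so is $d\mapsto D\hat\theta(Dd)$ for every diagonal sign matrix $D$. By convexity, their average is also a $c$-splitting. Averaging removes the constant and off-diagonal terms, so we may assume
$$
\hat\theta_{t,i}=\sum_{s=0}^tk^i_{t,s}\,d_{s,i},\qquad k^i_{t,s}=0\ \text{ for }s>t .
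$$
Take $\theta\equiv0$ and maximize $\|\hat\theta_t-\hat\theta_{t-1}\|_1$ over the noise. This gives
$$
\sum_i\sum_s|k^i_{t,s}-k^i_{t-1,s}|\le c\qquad(t\ge1).
$$
Summing over $t=1,\dots,L$ shows that some coordinate $i$ has $\sum_{s=1}^L|k^i_{L,s}|\le Lc/p$.

Now take $\theta_s=\min\{s,L\}\,\mathbf e_i$ and zero noise. Then $\hat\theta_{L,i}\le L^2c/p=c$, whereas the residual bound requires $L-\hat\theta_{L,i}\le c$. Hence $c\ge L/2=\sqrt R/2$. ∎
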